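# A Tree-Code Proof of an Achievable Rate-Distortion Region for Joint State and Message Communication over Multiple Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the achievable rate-distortion region of Li, Andrei, Mönich and Boche for the two-user, finite-alphabet, state-dependent multiple access channel with generalized feedback and causal side information. A random tree code is used in the same way in every block, and the receiver performs a single search. The proof needs no binning, no covering or Markov lemma, no backward decoding and no separate code for the last state descriptions.

## I. Introduction

A receiver that must both decode data and estimate the channel state faces a trade-off between rate and distortion [1], [2]. Li, Andrei, Mönich and Boche [3] obtained an inner bound on this trade-off for the multiple access channel (MAC) with generalized feedback and causal side information. Their proof uses two binned state descriptions per encoder and decodes first backward and then forward. To start the backward pass, it appends three blocks with their own lengths and codebooks, justified by two lemmas modeled on [4].

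The later work [5] removes the binning, uses one description per encoder and obtains a larger region. Its coding framework still selects descriptions by joint typicality and decodes backward from the last description indices, so these indices must first reach the receiver. Related schemes meet this need by multihopping [6], by a preliminary joint decoding of extra blocks that carry default messages [7], or by assuming that a positive rate pair is achievable [8]. Long-message schemes [9], [10] avoid the problem. However, they do not decode the descriptions uniquely, and long messages hinder the block-by-block decoding on which cooperation relies [6].

This paper proves the full theorem of [3] without delivering the last descriptions at all. Each codeword is indexed by the whole relevant past, so a wrong path never rejoins the true one. Its set of wrong layers can only grow, and it grows at most three times. The blocks in which it grows are bounded by plain counting, and one packing estimate handles all other wrong blocks. Descriptions are sampled exactly from their test channels, so the true sequences are i.i.d. and their joint typicality is just the law of large numbers.

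The ingredients are known. Cooperation through feedback is due to Carleial [11] and Willems [12], and unbinned descriptions decoded jointly with messages appear in [5]–[7], [9], [10]. A tail of ordinary blocks with default messages is used by Wu and Xie [7]. Random tree codes are classical [13], and Chang, Draper and Sahai [14] classify errors of distributed encoders by their divergence times. The sampling rule is the finite-alphabet form of the Poisson functional representation of Li and El Gamal [15], used for networks by Liu and Li [16]. The contribution here is to combine these so that one union bound covers every decision of the receiver.

*Notations:* Logarithms are binary, and $[x]=\{1,\dots,\lfloor x\rfloor\}$. The index $q$ ranges over $\{1,2\}$, and $\bar q=3-q$. For $Q\subseteq\{1,2\}$, write $\bar Q=\{1,2\}\setminus Q$ and $X_Q=(X_q)_{q\in Q}$.

Given $\delta\in(0,1)$, a sequence $x^n$ is *typical* if each symbol $x$ has empirical frequency between $(1-\delta)P_X(x)$ and $(1+\delta)P_X(x)$ [17]. Subtuples of a typical tuple are typical. The average of a nonnegative function along a typical sequence lies within the factors $1\pm\delta$ of its mean. Applying this to $-\log P_{X|Y}$ gives, for typical $(x^n,y^n)$,

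$$2^{-n(1+\delta)H(X|Y)}\le P^n_{X|Y}(x^n|y^n)\le 2^{-n(1-\delta)H(X|Y)}. \tag{1}$$

In particular, at most $2^{n(1+\delta)H(X|Y)}$ sequences $x^n$ are jointly typical with a given $y^n$.

## II. Channel Model

All alphabets, including those of auxiliary variables, are finite. A code of length $N$ carries independent uniform messages $M_j\in[2^{NR_j}]$, $j=0,1,2$. The triples $(S_i,S_{1,i},S_{2,i})$ of state and side information are i.i.d. with law $P_{SS_1S_2}$ and are independent of the messages.

At time $i$, encoder $q$ sends a function $X_{q,i}$ of $(M_0,M_q,S_q^i,Y_q^{i-1})$. The memoryless channel $P_{Y_1Y_2Z|X_1X_2S}$ returns $Y_{q,i}$ to encoder $q$ and gives $Z_i$ to the receiver. Any receiver side information is included in $Z$. From $Z^N$, the receiver estimates the three messages and forms $\hat S^N$.

Let $d(s,\hat s)\in[0,d_{\max}]$ be the distortion function. A rate triple is achievable at distortion $D$ if some sequence of codes has vanishing message error probability and

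$$\limsup_{N\to\infty}\frac1N\sum_{i=1}^N\mathbb E[d(S_i,\hat S_i)]\le D.$$

The closure of the set of these triples is $\mathcal C(D)$.

## III. Main Results

Abbreviate

$$A_0=(U,W_1,W_2),\qquad E_q=(S_q,Y_q),\qquad K_q=(A_0,U_q,E_q),$$

and let $T=(T_1,T_2)$ and $\Omega=(A_0,U_1,U_2,T,V_1,V_2)$. The set $\mathcal P_D$ consists of the joint laws

$$
\begin{aligned}
&P_{SS_1S_2}\,P_U\prod_{q}\Big(P_{W_q|U}\,P_{U_q|UW_q}\,\mathbf 1\{X_q=f_q(U,W_q,U_q,S_q)\}\Big)\\
&\qquad\cdot P_{Y_1Y_2Z|X_1X_2S}\prod_q\Big(P_{T_q|E_q}\,P_{V_q|K_qT_q}\Big)
\end{aligned}\tag{2}
$$

with $\mathbb E[d(S,h^*(\Omega,Z))]\le D$. Here $h^*$ is an optimal estimator of $S$ from $(\Omega,Z)$.

A triple $(R_0,R_1,R_2)$ belongs to $\mathcal R(\mathcal P_D)$ if there are a law in $\mathcal P_D$ and nonnegative rates $R_0,R_q',R_q'',R_{sq},\tilde R_{sq}$ with $R_q=R_q'+R_q''$ such that, for every $q$ and every nonempty $Q\subseteq\{1,2\}$,

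$$R_0+R_1'+R_2'\le I(U;T,Z),\tag{3a}$$

$$R_q'\le I(W_q;E_{\bar q}\mid U,W_{\bar q},U_{\bar q}),\tag{3b}$$

$$\sum_{q\in Q}R_q'\le I(W_Q;T,Z\mid U,W_{\bar Q}),\tag{3c}$$

$$\sum_{q\in Q}(R_q''+R_{sq}+\tilde R_{sq})\le I(U_Q;T,Z\mid A_0,U_{\bar Q}),\tag{3d}$$

$$\sum_{q\in Q}R_{sq}>I(T_Q;E_Q\mid T_{\bar Q},Z),\tag{3e}$$

$$\sum_{q\in Q}\tilde R_{sq}>I(V_Q;E_Q\mid A_0,U_1,U_2,T,V_{\bar Q},Z).\tag{3f}$$

This is the region of [3], with its individual and sum constraints indexed by $Q$.

**Theorem 1** ([3, Theorem 1]). *For the model of Section II, $\mathcal R(\mathcal P_D)\subseteq\mathcal C(D)$.*

The proof treats $G_q=(T_q,V_q)$ as one description, drawn from $P_{G_q|K_q}=P_{T_q|E_q}P_{V_q|K_qT_q}$. Then $\Omega$ consists of three *layers*: the common layer $A_0$ and the private layers $A_q=(U_q,G_q)$. Set

$$
\begin{aligned}
r_0&=R_0+R_1'+R_2', & \eta_0&=H(A_0),\\
r_q&=R_q'', & \eta_q&=H(U_q|A_0)+H(G_q|K_q).
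\end{aligned}
$$

Let $\mathcal J=\{\{1\},\{2\},\{1,2\},\{0,1,2\}\}$. For $J\in\mathcal J$, write $A_J=(A_j)_{j\in J}$ and $J^c=\{0,1,2\}\setminus J$.

**Proposition 1.** *Consider a law of the form (2), with its last product replaced by arbitrary finite-alphabet kernels $P_{G_1|K_1}P_{G_2|K_2}$. Let $\Omega=(A_0,A_1,A_2)$ and assume $\mathbb E[d(S,h^*(\Omega,Z))]\le D$. If nonnegative rates $R_0,R_q',R_q''$ satisfy (3b) and*

$$\sum_{j\in J}r_j+H(A_J\mid A_{J^c},Z)<\sum_{j\in J}\eta_j\qquad\text{for all }J\in\mathcal J,\tag{4}$$

*then $(R_0,R_1'+R_1'',R_2'+R_2'')\in\mathcal C(D)$.*

Section V derives (4) from (3) by the chain rule and then proves the proposition.

**Remark 1.** Constraint (3c) is never used. The conditions (4) are bounds of noisy network coding type [9], [10], written with entropies. Since [5] already improves on the region of [3], novelty is claimed here only for the proof.

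## IV. Examples and Applications

The two scenarios of [3] illustrate how to read (4). They are not needed for the proof.

### A. Monostatic-uplink sensing and communication

Here $Z=(Y,X_2)$ and $R_0=R_2=0$. Take $A_0,G_1,G_2$ constant, $R_1'=0$, and independent inputs $U_q=X_q$ with $H(X_2)>0$. For $J=\{1\}$, (4) reads $R_1<I(X_1;Y|X_2)$, and the other three conditions follow. These rates are therefore in $\mathcal C(D)$ whenever $\mathbb E[d(S,h^*(X_1,X_2,Y))]\le D$, as found in [3].

### B. Multi-sensor network

Suppose there is no feedback and the receiver is to use both sensor readings in full. Take $W_q$ constant, $R_q'=0$ and $G_q=S_q$. Since $(S_1,S_2)$ is independent of $(U,U_1,U_2)$, (4) becomes

$$
\begin{aligned}
\sum_{q\in Q}R_q&<I(U_Q,S_Q;Z\mid U,U_{\bar Q},S_{\bar Q})-H(S_Q|S_{\bar Q}),\qquad Q\ne\varnothing,\\
R_0+R_1+R_2&<I(U,U_1,U_2,S_1,S_2;Z)-H(S_1,S_2).
\end{aligned}
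$$

Bounds of this form appear in [8] for independent state components.

## V. Proof of Achievability

The first lemma reduces Theorem 1 to Proposition 1. A comparison of the same kind, without cooperation, is [10, Theorem 3].

**Lemma 1.** *Under (2), the constraints (3) imply (4).*

*Proof.* Fix $J\in\mathcal J$ and let $Q=J\cap\{1,2\}$. Put

$$
\begin{aligned}
\alpha&=H(T_Q\mid T_{\bar Q},Z),\\
\beta&=H(U_Q\mid A_0,U_{\bar Q},T,Z),\\
\nu&=H(V_Q\mid A_0,U_1,U_2,T,V_{\bar Q},Z).
\end{aligned}
$$

By (2), $U_1$ and $U_2$ are independent given $A_0$. Also, $T_q$ is drawn from $E_q$ alone, and $V_q$ from $(K_q,T_q)$ alone. The right sides of (3d), (3e) and (3f) therefore equal, respectively,

$$\sum_{q\in Q}H(U_q|A_0)-\beta,\qquad \alpha-\sum_{q\in Q}H(T_q|K_q),\qquad \nu-\sum_{q\in Q}H(V_q|K_q,T_q).$$

Subtracting (3e) and (3f) from (3d) gives

$$\sum_{q\in Q}r_q+\alpha+\beta+\nu<\sum_{q\in Q}\eta_q.\tag{5}$$

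If $J=Q$, expand $H(A_J|A_{J^c},Z)$ in the order $T_Q,U_Q,V_Q$. Dropping conditions bounds it by $\alpha+\beta+\nu$, and (4) follows.

If $J=\{0,1,2\}$, expansion in the order $T,A_0,U_Q,V_Q$ gives $H(A_J|Z)=\alpha+H(A_0|T,Z)+\beta+\nu$. By (3a), $r_0\le I(A_0;T,Z)$, that is, $r_0+H(A_0|T,Z)\le\eta_0$. Adding this to (5) gives (4). ∎

The second lemma is the standard exponential race [15], [16].

**Lemma 2.** *Let $p$ be a distribution on a finite set, and let the $\xi(g)$ be independent exponential variables of mean one. Let $G$ minimize $\xi(g)/p(g)$ over the support of $p$. Then, for $t\ge0$,*

$$\Pr\{G=g,\ \xi(G)>t\,p(G)\}=p(g)e^{-t}.$$

*Proof.* The ratios $\xi(g)/p(g)$ are independent exponential variables with rates $p(g)$. Hence the probability is

$$\int_t^\infty p(g)e^{-p(g)x}\prod_{g'\ne g}e^{-p(g')x}\,dx=p(g)e^{-t}.\qquad ∎$$

We now prove Proposition 1. Multiplying all rates by a factor in $(0,1)$ preserves its hypotheses. Since $\mathcal C(D)$ is closed, we may thus assume that (3b) is strict whenever $R_q'>0$.

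By (4), there is $\gamma>0$ such that, for all sufficiently small $\delta$ and all $J\in\mathcal J$,

$$\sum_{j\in J}r_j+(1+\delta)H(A_J|A_{J^c},Z)-(1-\delta)\sum_{j\in J}\eta_j\le-2\gamma.\tag{6}$$

Let $\mathcal G_q$ be the alphabet of $G_q$, set $\kappa=r_0+r_1+r_2+\log(|\mathcal G_1||\mathcal G_2|)$, and fix an integer

$$L>2+3\kappa/\gamma.\tag{7}$$

The code has $B+L$ blocks of length $n$. Note that $L$ depends on neither $B$ nor $n$.

### A. Codebook Generation

Block $b$ has messages $m_{0,b}\in[2^{nR_0}]$, $m_{q,b}'\in[2^{nR_q'}]$ and $m_{q,b}''\in[2^{nR_q''}]$. A *path* $\pi$ specifies, for every block and layer,

$$\pi_{0,b}=(m_{0,b},m_{1,b}',m_{2,b}'),\qquad \pi_{q,b}=(m_{q,b}'',g_{q,b}^n),$$

where $g_{q,b}^n$ may be any sequence in $\mathcal G_q^n$. Write $\pi_j^b=(\pi_{j,1},\dots,\pi_{j,b})$. The *labels* of $\pi$ in block $b$ are

$$\ell_{0,b}=(\pi_0^{b-1},m_{0,b}),\qquad \ell_{q,b}=(\ell_{0,b},m_{q,b}',\pi_q^{b-1},m_{q,b}'').$$

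For every block and every value of the arguments, draw the following entries, each with fresh randomness:

- $u^n(\ell_{0,b})$ from $P_U^n$;
- $w_q^n(\ell_{0,b},m_{q,b}')$ from $P^n_{W_q|U}$, given $u^n(\ell_{0,b})$;
- $u_q^n(\ell_{q,b})$ from $P^n_{U_q|UW_q}$, given $u^n(\ell_{0,b})$ and $w_q^n(\ell_{0,b},m_{q,b}')$;
- a mean-one exponential *mark* $\xi_q(g^n|\ell_{q,b})$ for every $g^n\in\mathcal G_q^n$.

A path thus determines, in block $b$, the layer sequences $a_{0,b}^n=(u^n,w_1^n,w_2^n)$ and $a_{q,b}^n=(u_q^n,g_{q,b}^n)$. Together they form $\omega_b^n(\pi)$, which depends only on the first $b$ blocks of $\pi$.

### B. Encoding

The first $B$ blocks carry data. In the last $L$ blocks all messages equal $1$. In every block $b$, encoder $q$ forms $\ell_{0,b}$ and $\ell_{q,b}$, using its estimates of the earlier messages $m'_{\bar q,1},\dots,m'_{\bar q,b-1}$, and proceeds as follows.

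1. It sends $x_{q,i}=f_q(u_i,w_{q,i},u_{q,i},s_{q,i})$ for $i\in[n]$.
2. After the block, it estimates $m_{\bar q,b}'$ as the first index whose codeword $w_{\bar q}^n$ makes $k_q^n=(u^n,w_1^n,w_2^n,u_q^n,s_q^n,y_q^n)$ typical. If there is none, it uses index $1$.
3. With the resulting $k_q^n$, it selects
$$g_{q,b}^n=\arg\min_{g^n}\frac{\xi_q(g^n|\ell_{q,b})}{P^n_{G_q|K_q}(g^n|k_q^n)}.$$
The minimum is over sequences with positive denominator, and ties are broken in a fixed order.

### C. Decoding

Set $\theta_q=n\,2^{-n(1-\delta)H(G_q|K_q)}$. A path *passes block $b$* if

$$(\omega_b^n(\pi),z_b^n)\text{ is typical}\quad\text{and}\quad \xi_q(g_{q,b}^n|\ell_{q,b})\le\theta_q\ \text{ for }q=1,2.$$

The receiver takes the first path that passes all $B+L$ blocks, or a fixed path if none does. It outputs that path's messages in blocks $1,\dots,B$. In every block it estimates the state by $\hat s_{b,i}=h^*(\omega_{b,i}(\pi),z_{b,i})$.

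### D. Analysis

Fix $B$, a small $\delta$ and the messages, and let $n\to\infty$. All bounds below are uniform in the messages.

We analyze an *aided* system, in which the encoders compute their estimates but use the true values of $m'_{\bar q,b}$ in their place. Run the aided and actual systems with the same codebook, states and channel noise. If every estimate in the aided system is correct, the two runs coincide, by induction on the block. It therefore suffices to work in the aided system and to count a wrong estimate as a failure. Let $\pi^*$ be the path produced by this system.

The aided transmission depends on the codebook only through the codewords of $\pi^*$ and the marks at its labels. Call these entries *used*. The *record* consists of $\pi^*$, the used entries, the states with their side information, and the channel outputs. We need the following fact.

> **(F)** Given the record, the unused entries are still distributed according to the rules of Section V-A, independently across blocks.

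To see this, fix a path $\pi$. Its codewords, the marks at its labels, and the state and channel randomness determine whether $\pi^*=\pi$, and in that case they determine the record. None of these variables was drawn conditionally on an entry outside this collection. The remaining entries can therefore be drawn afterwards, which proves (F).

**1) The true path passes.** The true labels in block $b$ are determined by the messages and the earlier blocks, so they are independent of the codebook of block $b$. The selected codewords, states, inputs and outputs in this block are therefore i.i.d. with the prescribed law. The two families of marks at the true labels are independent of each other and of these sequences.

By Lemma 2 with $t=0$, the two descriptions then have conditional law $P^n_{G_1|K_1}P^n_{G_2|K_2}$. Thus the whole tuple of true sequences in block $b$ is exactly i.i.d. with the law in Proposition 1. It is typical with probability tending to one.

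By Lemma 2 with $t=n$, the mark of each selected description is at most $nP^n_{G_q|K_q}(g_{q,b}^n|k_q^n)$, except with probability $e^{-n}$. For typical sequences this bound is at most $\theta_q$, by (1). Hence, with probability tending to one, all true tuples are typical and $\pi^*$ passes every block.

**2) The encoders' estimates are correct.** If $R_q'=0$, then $m_{q,b}'$ has only one value. Otherwise, by (F), each wrong candidate $w_q^n$ has law $P^n_{W_q|U}(\cdot|u^n)$ given the record. By (1), the probability that some wrong candidate passes the test of encoder $\bar q$ is at most

$$2^{\,n[R_q'+(1+\delta)H(W_q|U,W_{\bar q},U_{\bar q},E_{\bar q})-(1-\delta)H(W_q|U)]}.$$

Since $H(W_q|U)=H(W_q|U,W_{\bar q},U_{\bar q})$ and (3b) is strict, this tends to zero for small $\delta$. The true candidate passes whenever the true tuple is typical.

**3) No path that is wrong in the first $B$ blocks passes all blocks.** Condition on the record. For a path $\pi$, define

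$$J_b=\begin{cases}\{0,1,2\},&\text{if }\pi_0^b\ne(\pi^*)_0^b,\\ \{q:\pi_q^b\ne(\pi^*)_q^b\},&\text{otherwise.}\end{cases}$$

Call the sequence $\varnothing=J_0\subseteq J_1\subseteq\dots\subseteq J_{B+L}$ the *pattern* of $\pi$. It has at most three strict inclusions. The path is wrong in the first $B$ blocks exactly when $J_B\ne\varnothing$. Fix such a pattern.

Let $p_b(\pi)$ be the conditional probability that $\pi$ passes block $b$. It depends only on the first $b$ blocks of $\pi$. By (F), $\pi$ passes all blocks with probability $\prod_b p_b(\pi)$.

Fix the first $b-1$ blocks of a path with the given pattern, and sum over all choices of block $b$ consistent with that pattern. We claim that, for large $n$,

$$\sum_{\pi_{0,b},\,\pi_{1,b},\,\pi_{2,b}}p_b(\pi)\le\begin{cases}1,&J_b=\varnothing,\\ 2^{n\kappa},&J_b\ne J_{b-1},\\ 2^{-n\gamma},&J_b=J_{b-1}\ne\varnothing.\end{cases}\tag{8}$$

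The first two cases simply count the terms. In the third, write $J=J_b\in\mathcal J$. The layers outside $J$ have their true sequences. For $j\in J$, the label $\ell_{j,b}$ contains an earlier discrepancy, so the entries of layer $j$ are unused, whatever is chosen in block $b$.

There are at most $2^{n\sum_{j\in J}r_j}$ choices of messages in block $b$. For each of them, sum over the descriptions in the layers $J$ and over the possible values of the codewords in these layers. This is a sum over sequences $a_J^n$. Only those jointly typical with the true $(a_{J^c,b}^n,z_b^n)$ contribute, and there are at most $2^{n(1+\delta)H(A_J|A_{J^c},Z)}$ of them.

For each such $a_J^n$, the codewords must take the specified values, and the marks of the specified descriptions must meet their thresholds. By (F), this has probability at most a product with one factor for each $j\in J$:

$$
\begin{aligned}
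P_{A_0}^n(a_0^n)&\le2^{-n(1-\delta)\eta_0}&&\text{for }j=0,\\
P^n_{U_q|A_0}(u_q^n|a_0^n)\,\theta_q&\le n\,2^{-n(1-\delta)\eta_q}&&\text{for }j=q.
\end{aligned}
$$

Here we used (1), the identity $P_{U_q|UW_q}=P_{U_q|A_0}$, and $\Pr\{\xi\le\theta\}\le\theta$. Multiplying the two counts by these factors and applying (6) bounds the sum by $n^22^{-2n\gamma}$. This is at most $2^{-n\gamma}$ for large $n$, which proves (8).

The second case of (8) occurs at most three times, and at least once among the first $B$ blocks. The third case therefore occurs at least $L-2$ times. Summing $\prod_b p_b(\pi)$ over block $B+L$, then over block $B+L-1$, and so on, bounds the expected number of passing paths with this pattern by $2^{n(3\kappa-(L-2)\gamma)}$. There are at most $8^{B+L}$ patterns, so by (7),

$$\Pr\{\text{some path with }J_B\ne\varnothing\text{ passes all blocks}\}\le8^{B+L}\,2^{n(3\kappa-(L-2)\gamma)}\longrightarrow0.$$

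**4) Rates and distortion.** By steps 1–3, with probability tending to one the decoded path agrees with $\pi^*$ in the first $B$ blocks and the true tuples are typical. On this event all data are decoded correctly, and each of the first $B$ blocks has average distortion at most $(1+\delta)D$. The overall average distortion is then at most

$$(1+\delta)D+\frac{L}{B+L}\,d_{\max}.\tag{9}$$

Fix $\lambda\in(0,1)$ and $\varepsilon>0$. Choose $\delta$ small and $B$ large so that (9) is below $D+\varepsilon/2$ and $B/(B+L)>\lambda$. For a total length $N$, take $n=\lfloor N/(B+L)\rfloor$ and fill the fewer than $B+L$ remaining positions arbitrarily. For large $N$, the first $B$ blocks accommodate the message sets $[2^{N\lambda R_j}]$, $j=0,1,2$.

Average the failure probability over these messages, and fix a codebook, including its marks, that does no worse than the mean. The resulting code is deterministic. Since $d$ is bounded, for all large $N$ it has error probability at most $\varepsilon$ and expected distortion at most $D+\varepsilon$.

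Letting $\varepsilon$ decrease to zero sufficiently slowly with $N$ shows that $\lambda(R_0,R_1,R_2)$ is achievable at distortion $D$. Letting $\lambda\uparrow1$ proves Proposition 1 and, with Lemma 1, Theorem 1. ∎

## VI. Conclusion

For finite alphabets, the region of [3] follows from the chain rule, an exponential race and a union bound on a random tree code. A wrong path gains at most a factor $2^{3n\kappa}$ in the blocks where new layers go wrong, and loses a factor $2^{n\gamma}$ in every other block after its first error. A fixed number of ordinary blocks at the end therefore protects all earlier messages and descriptions, even though the last descriptions may remain unknown to the receiver.
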